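# THE FLETCHER–REEVES METHOD IS A LOCAL REGULARIZATION METHOD UNDER A STRONG TANGENTIAL CONE CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The regularization theory of conjugate gradients for linear problems is due to Nemirovskii and, for the minimal error variant, to Hanke. This paper treats nonlinear equations in Hilbert space. It considers the Fletcher–Reeves iteration without restarts, stopped by the discrepancy principle with $\tau>2$. Under the strong tangential cone condition, and for initial guesses near a solution, this is a regularization method. Under a Lipschitz range invariance condition its error is order-optimal for source exponents $0<\mu\le1/2$. It then also stops after $O(\delta^{-1/(2\mu+1)})$ steps, as in the linear theory, in two cases: for exact line searches, if the second derivative obeys a similar condition; and for linearized step sizes, if $\mu>1/4$ and the source element is small. The Dai–Yuan method, with suitable Wolfe and stopping parameters, regularizes under the ordinary cone condition with $\eta<1/2$ and a Lipschitz derivative. The proofs use a minimal error sequence that is hidden in the nonlinear iteration.

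*2020 Mathematics Subject Classification.* Primary 65J20, 65J15; Secondary 47J06, 65K10.

*Key words and phrases.* Nonlinear ill-posed problems, nonlinear conjugate gradients, minimal error method, discrepancy principle, order-optimal error bounds.

## 1. INTRODUCTION

Conjugate gradients (CG) are attractive for linear ill-posed problems because they are both accurate and fast. Suppose that the data have noise level $\delta$ and that the solution satisfies a source condition with exponent $\mu$. Then CG with the discrepancy principle attains the optimal error $O(\delta^{2\mu/(2\mu+1)})$ within $O(\delta^{-1/(2\mu+1)})$ steps, the square root of the corresponding count for the Landweber iteration. This theory goes back to Nemirovskii [18]; see [13] for statistical noise. Hanke [8] found a stopping rule that gives the same accuracy for King's minimal error method (ME) [17].

Many inverse problems are nonlinear, however. A common practice, notably in inverse heat transfer [2], is to apply nonlinear CG to the least squares functional and to stop by the discrepancy principle. To my knowledge, this procedure has not been proved to be a regularization method under the usual nonlinearity conditions.

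The existing theory concerns other algorithms. Hanke, Neubauer and Scherzer [10] analyzed the Landweber iteration under the tangential cone condition, and Scherzer [21] treated steepest descent and a two-step method; see also [16], and [14] for recent rates for a stochastic gradient-type method. Newton-type methods use CG or semi-iterative methods as inner solvers for linearized equations [9, 5]. The momentum methods of [11, 15] restrict their parameters so that the error decreases. Hubmer and Ramlau [12] analyze Nesterov acceleration when the least squares functional is locally convex.

In optimization, the classical convergence theorems for nonlinear CG [22, 1, 3] show that gradients become small, which does not control the error of an ill-posed problem. Moreover, the Fletcher–Reeves method [6] can stall in long runs of short steps unless it is restarted [20].

This paper shows that, near a solution, the main conclusions of the linear theory hold for the unmodified Fletcher–Reeves method. The starting point is the proof in [8], which controls ME by comparing it with CG. Here the comparison is reversed. In Sect. 3 every finite run of nonlinear CG is associated with a sequence of ME type. This sequence has the same first and last element as the run, and its error decreases. Neither orthogonal polynomials nor convexity are needed.

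The regularizing property follows in Sect. 4, under the strong cone condition for Fletcher–Reeves and under the ordinary one for the Dai–Yuan family. Under a Lipschitz range invariance condition, Sect. 5 gives order-optimal rates for Fletcher–Reeves when $0<\mu\le1/2$. Unlike in [10], only the initial error has to be small, not the source element. Sect. 6 bounds the number of steps in the two cases named in the abstract.

## 2. THE NONLINEAR CONJUGATE GRADIENT METHOD

Let $\mathcal X$ and $\mathcal Y$ be real Hilbert spaces, and let $x^\dagger$ solve

$$F(x)=y. \tag{2.1}$$

The operator $F$ is continuously Fréchet differentiable on an open ball $\mathcal B\subset\mathcal X$ centered at $x^\dagger$, with $\|F'(x)\|\le L$. Put $T=F'(x^\dagger)$. The data satisfy $\|y-y^\delta\|\le\delta$, and $x_0\in\mathcal B\setminus\{x^\dagger\}$ is an initial guess. The dependence of the iterates on $\delta$ is suppressed, and

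$$e_k=x^\dagger-x_k,\qquad r_k=y^\delta-F(x_k),\qquad \rho_k=\|r_k\|^2,\qquad s_k=F'(x_k)^*r_k .$$

```
d_0 = s_0
k = 0
while ||r_k|| > τδ do
    choose α_k > 0
    x_{k+1} = x_k + α_k d_k
    d_{k+1} = s_{k+1} + β_{k+1} d_k
    k = k + 1
end while.
```

ALGORITHM 1. Nonlinear CG with the discrepancy principle

The stopping index is denoted by $k(\delta)\le\infty$. The Fletcher–Reeves coefficient and the *linearized step size* are

$$\beta_{k+1}=\frac{\|s_{k+1}\|^2}{\|s_k\|^2},\qquad \alpha_k^*=\frac{\langle s_k,d_k\rangle}{\|F'(x_k)d_k\|^2}. \tag{2.2}$$

The *exact step size* is the first positive stationary point of $\alpha\mapsto\|y^\delta-F(x_k+\alpha d_k)\|^2$. For linear $F$ both step sizes give CG for the normal equation.

Four conditions on the nonlinearity will be used, each for all $x,\tilde x\in\mathcal B$ and $h,v\in\mathcal X$:

$$\|F(\tilde x)-F(x)-F'(x)(\tilde x-x)\|\le\eta\,\|F(\tilde x)-F(x)\|, \tag{2.3}$$

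$$\|F(\tilde x)-F(x)-F'(x)(\tilde x-x)\|\le K\|\tilde x-x\|\,\|F(\tilde x)-F(x)\|, \tag{2.4}$$

$$\|(F'(\tilde x)-F'(x))v\|\le K\|\tilde x-x\|\,\|Tv\|, \tag{2.5}$$

$$\|(F''(\tilde x)-F''(x))[h,v]\|\le K^2\|\tilde x-x\|\,\|h\|\,\|Tv\|. \tag{2.6}$$

The first two are the tangential cone condition [10] and its strong form [9]. The third is the Lipschitz form of the range invariance $F'(x)=R_xT$, cf. [10, 16]. The fourth, which includes the existence of $F''$, is needed only in Theorem 6.1(a).

If the radius of $\mathcal B$ is at most $1/(2K)$, then (2.5) gives

$$\tfrac12\|Tv\|\le\|F'(x)v\|\le2\|Tv\|,\qquad \tfrac12\|T(\tilde x-x)\|\le\|F(\tilde x)-F(x)\|\le2\|T(\tilde x-x)\|, \tag{2.7}$$

and integration along the segment from $x$ to $\tilde x$ yields (2.4) with the same $K$.

*Example* (cf. [10]). Let $\Omega\subset\mathbf R^d$, $d\le3$, be smooth and bounded, and let $\mathcal X=\mathcal Y=L^2(\Omega)$. Let $F(x)=U_x\in H^2(\Omega)$ solve $-\Delta U+xU=f$ with fixed $f\in L^2$ and fixed Dirichlet data in $H^{3/2}(\partial\Omega)$. Assume $x^\dagger\ge0$ and $\inf U_{x^\dagger}>0$. With $A_x=-\Delta+x$ on $H^2\cap H^1_0$,

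$$F'(x)^*=T^*Q_x,\qquad Q_xw=A_{x^\dagger}\big[(U_x/U_{x^\dagger})A_x^{-1}w\big].$$

Since $H^2$ is an algebra, $Q_x$ is bounded on $L^2$ and depends analytically on $x$. Hence all four conditions hold near $x^\dagger$.

Algorithm 1 is studied in two settings.

**Assumption FR($\varepsilon$).** One has $\tau>2$, the ball $\mathcal B$ has radius $2\|e_0\|$, and (2.4) holds with $K\|e_0\|\le\varepsilon^2$. The coefficients $\beta_k$ are those of (2.2), and $|\alpha_k-\alpha_k^*|\le\varepsilon\alpha_k^*$.

In this setting (2.3) holds with $\eta=4\varepsilon^2$. It will be shown that the exact step size meets the tolerance when $\varepsilon$ is small.

**Assumption DY.** The derivative $F'$ is Lipschitz continuous, and (2.3) holds. The step sizes satisfy $x_{k+1}\in\mathcal B$ and the Wolfe conditions

$$\rho_{k+1}\le\rho_k-2\sigma_1\alpha_k\langle s_k,d_k\rangle,\qquad \langle s_{k+1},d_k\rangle\le\sigma_2\langle s_k,d_k\rangle,$$

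where $0<\sigma_1<\sigma_2<1$, $\tau>1$, and

$$\frac{1+\sigma_2}{4\sigma_1}<1-\eta-\frac{1+\eta}{\tau}. \tag{2.8}$$

The coefficients are arbitrary subject to $0\le\beta_{k+1}\le\|s_{k+1}\|^2/\langle s_k-s_{k+1},d_k\rangle$.

The upper limit is the Dai–Yuan coefficient [3]. Arbitrary restarts are allowed, and so are the Polak–Ribière and Hestenes–Stiefel coefficients when clipped to this interval, cf. [4]. Parameters with (2.8) exist for every $\eta<1/2$, which is the range required in [10].

Throughout, $c$ denotes a generic positive constant. If $x_*\in\mathcal B$ is any solution of (2.1) and $x_k\in\mathcal B$, then (2.3) gives

$$\langle s_k,x_*-x_k\rangle\ge(1-\eta)\rho_k-(1+\eta)\delta\sqrt{\rho_k}. \tag{2.9}$$

In particular, $s_k\neq0$ for $k<k(\delta)$ in both settings, provided $\varepsilon$ is small.

## 3. A HIDDEN MINIMAL ERROR SEQUENCE

Call $x_0,\dots,x_n\in\mathcal B$ a *regular run* with parameters $p,q>0$ if, for all $k<n$, one has $\|r_k\|>\tau\delta$ and

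$$x_{k+1}=x_k+t_kv_k,\qquad v_k=b_kv_{k-1}+m_ks_k, \tag{3.1}$$

$$t_k\le p(\rho_k-\rho_{k+1}),\qquad \|v_k\|^2\le b_k^2\|v_{k-1}\|^2+qm_k. \tag{3.2}$$

Here $v_{-1}=0$, $t_k>0$, $m_k>0$ and $0\le b_k\le1$, and it is required that

$$\kappa:=2(1-\eta)-2(1+\eta)/\tau-pq>0 .$$

The residuals of a regular run decrease, and its initial segments are regular runs. Define, backwards from the last index and with $b_n=1$,

$$u_n=0,\qquad u_k=t_k+b_{k+1}u_{k+1},\qquad z_k=x_k+u_kb_kv_{k-1}. \tag{3.3}$$

These quantities depend on $n$ and are used only in the analysis.

To motivate (3.3), consider linear CG with $v_k=d_k/\|s_k\|^2$. Then $b_k=1$ and $u_k=\rho_k-\rho_n$, while the comparison formula [8, (5.2)] amounts to the statement that $x_k+\rho_kv_{k-1}$ is the $k$th ME iterate. So $z_k$ is the ME iterate, shifted in such a way that the sequence ends at $x_n$. Extrapolated auxiliary sequences are also familiar from the analysis of momentum methods, e.g., [7].

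**Lemma 3.1.** *Assume (2.3). For a regular run, $z_0=x_0$, $z_n=x_n$, and for $k<n$*

$$z_{k+1}=z_k+u_km_ks_k,\qquad 0<u_k\le p(\rho_k-\rho_n).$$

*Every solution $x_*\in\mathcal B$ of (2.1) satisfies*

$$\|z_{k+1}-x_*\|^2\le\|z_k-x_*\|^2-\kappa\,u_km_k\rho_k. \tag{3.4}$$

*Moreover,*

$$\|e_n\|\le\|e_0\|,\qquad \sum_{k<n}t_k\rho_k\|v_k\|^2\le\frac q\kappa\|e_0\|^2, \tag{3.5}$$

$$\|z_k-x_k\|^2\le pq\,\rho_k\sum_{j<k}u_jm_j,\qquad k\le n. \tag{3.6}$$

*Proof.* By (3.1) and (3.3), $z_{k+1}=x_k+u_kv_k$, which gives the recursion. The bound for $u_k$ follows from $u_k\le t_k+\dots+t_{n-1}$. With $e=x_*-x_k$,

$$\begin{aligned}\|z_{k+1}-x_*\|^2-\|z_k-x_*\|^2&=\|e-u_kv_k\|^2-\|e-u_kb_kv_{k-1}\|^2\\&=-2u_km_k\langle s_k,e\rangle+u_k^2\big(\|v_k\|^2-b_k^2\|v_{k-1}\|^2\big)\\&\le-u_km_k\big(2\langle s_k,e\rangle-pq\rho_k\big).\end{aligned}$$

Now (2.9) yields (3.4). Summation gives $\|e_n\|\le\|e_0\|$ and $\sum_{k<n} u_km_k\rho_k\le\|e_0\|^2/\kappa$.

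Put $b_{jk}=b_{j+1}\cdots b_k$, with $b_{kk}=1$. Then

$$\|v_k\|^2\le q\sum_{j\le k}b_{jk}m_j,\qquad u_j=\sum_{j\le k<n}b_{jk}t_k,\qquad b_{jk}u_k\le u_j\quad(j\le k).$$

As $\rho_k$ decreases, the sum in (3.5) is at most $q\sum_j u_jm_j\rho_j$. Likewise,

$$\|z_k-x_k\|^2\le qu_k^2\sum_{j<k}b_{jk}m_j\le qu_k\sum_{j<k}u_jm_j,$$

which proves (3.6). $\square$

It remains to check that Algorithm 1 produces regular runs. For Fletcher–Reeves put

$$v_k=\frac{d_k}{\|s_k\|^2},\quad t_k=\alpha_k\|s_k\|^2,\quad m_k=\|s_k\|^{-2},\quad \theta_k=\langle s_k,v_{k-1}\rangle,\quad \xi_k=K\|v_k\|\sqrt{\rho_kt_k}.$$

Then (3.1) holds with $b_k=1$. Further, $\theta_0=0$ and, as in [22, 1],

$$\langle s_k,v_k\rangle=1+\theta_k,\qquad\|v_k\|^2=\|v_{k-1}\|^2+(1+2\theta_k)m_k. \tag{3.7}$$

**Proposition 3.2.** *Let Assumption FR($\varepsilon$) hold with $\varepsilon$ sufficiently small, depending only on $\tau$. Then Algorithm 1 is well defined, and for every finite $n\le k(\delta)$ the run $x_0,\dots,x_n$ is regular with $p=q=1+4\varepsilon$ and $\kappa\ge1/2-1/\tau$. For $k<k(\delta)$,*

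$$|\theta_{k+1}|\le2\varepsilon,\qquad \rho_k-\rho_{k+1}\le2t_k,\qquad \tfrac12\le t_k\|F'(x_k)v_k\|^2\le2. \tag{3.8}$$

*The exact step size exists, meets the tolerance in FR($\varepsilon$), and gives $\theta_{k+1}=0$. The linearized step size gives $|\theta_{k+1}|\le c\xi_k$.*

*Proof.* The bound for $\kappa$ holds for small $\varepsilon$. Suppose that $x_0,\dots,x_k$ is regular, $|\theta_k|\le2\varepsilon$, and $\|r_k\|>\tau\delta$. By (3.7), $v_k$ satisfies the second inequality of (3.2). Put

$$g=1+\theta_k=\langle r_k,F'(x_k)v_k\rangle .$$

The linearized step corresponds to $t^*=g/\|F'(x_k)v_k\|^2$, and $0<t^*\le\rho_k/g$ by the Cauchy–Schwarz inequality.

Let $I$ be the set of $t\in(0,(1+\varepsilon)t^*]$ with

$$x_k+tv_k\in\mathcal B,\qquad t\rho_k\|v_k\|^2<2(q/\kappa)\|e_0\|^2 .$$

This set is nonempty and relatively open. Fix $t\in I$. Then $\xi:=K\|v_k\|\sqrt{\rho_kt}\le c\varepsilon^2$. Write

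$$x=x_k+tv_k,\qquad D=F(x)-F(x_k),\qquad a=tF'(x_k)v_k,\qquad\tilde a=tF'(x)v_k .$$

One has $\langle r_k,a\rangle=tg$ and $\|a\|^2=gt^2/t^*$. By (2.3), the norms of $a$, $D$ and $\tilde a$ are $O(\sqrt t)$, and hence $O(\sqrt{\rho_k})$. Applying (2.4) at both ends of the step gives

$$\|D-a\|+\|D-\tilde a\|\le cK\|v_k\|t^{3/2}=c\,\xi t/\sqrt{\rho_k}.$$

Therefore

$$\rho_k-\|y^\delta-F(x)\|^2=2\langle r_k,D\rangle-\|D\|^2=t\big(g(2-t/t^*)+O(\xi)\big), \tag{3.9}$$

$$\langle y^\delta-F(x),F'(x)v_k\rangle=\langle r_k-D,\tilde a\rangle/t=g(1-t/t^*)+O(\xi). \tag{3.10}$$

The right-hand side of (3.9) is at least $t(1-3\varepsilon-c\varepsilon^2)\ge t/p$. Thus $x_0,\dots,x_k,x$ is a regular run, and (3.5) gives

$$\|x-x^\dagger\|\le\|e_0\|,\qquad t\rho_k\|v_k\|^2\le(q/\kappa)\|e_0\|^2 .$$

These bounds show that $I$ is also relatively closed. Hence $I=(0,(1+\varepsilon)t^*]$.

For $|t/t^*-1|\le\varepsilon$, the assertions (3.8) follow from (3.9), (3.10) and the definition of $t^*$. This completes the induction. The expression (3.10) is positive for $t\le(1-\varepsilon)t^*$ and negative at $(1+\varepsilon)t^*$, which locates the exact step. At $t=t^*$ it is $O(\xi)$. $\square$

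**Proposition 3.3.** *Under Assumption DY, Wolfe step sizes exist for all $k<k(\delta)$. For every finite $n\le k(\delta)$ the run $x_0,\dots,x_n$ is regular, with $v_k=d_k/\langle s_k,d_k\rangle$, $p=1/(2\sigma_1)$ and $q=1+\sigma_2$.*

*Proof.* Condition (2.8) says that $\kappa>0$. For $k=0$ take $b_0=0$ and $m_0=\|s_0\|^{-2}$.

Let $k\ge1$, and assume inductively that $\langle s_{k-1},d_{k-1}\rangle>0$. Put $\theta=\langle s_k,v_{k-1}\rangle\le\sigma_2$. Then $d_k=s_k+\hat\beta v_{k-1}$, where $0\le\hat\beta\le\|s_k\|^2/(1-\theta)$. It follows that $\langle s_k,d_k\rangle=\|s_k\|^2+\hat\beta\theta$ is positive and at least $\hat\beta$. So (3.1) holds with

$$m_k=1/\langle s_k,d_k\rangle,\qquad b_k=\hat\beta m_k\in[0,1].$$

From $\langle s_k,v_k\rangle=1$ one gets $m_k\|s_k\|^2=1-b_k\theta$, and thus

$$\|v_k\|^2-b_k^2\|v_{k-1}\|^2=m_k(1+b_k\theta)\le qm_k .$$

The first inequality of (3.2) is the first Wolfe condition. It holds for small $t>0$. As long as it holds and $x_k+tv_k\in\mathcal B$, Lemma 3.1 keeps this point within distance $\|e_0\|$ of $x^\dagger$. Hence the condition holds on an interval $(0,\bar t\,]$, with equality at $\bar t$, before the ray leaves $\mathcal B$. By the mean value theorem there is a step in $(0,\bar t)$ with $\langle s_{k+1},v_k\rangle=\sigma_1<\sigma_2$. This step satisfies both Wolfe conditions. $\square$

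## 4. THE DISCREPANCY PRINCIPLE

The step sizes need not depend continuously on the data, and the errors $\|e_k\|$ are not known to decrease. The Cauchy sequence argument of [10] is therefore applied to limits of the points $z_k$ at prescribed residual levels.

**Theorem 4.1.** *Let the hypotheses of Proposition 3.2 or of Proposition 3.3 hold.*

(a) *One has $\sum_{k<k(\delta)}\rho_k\le c$, with $c$ independent of $\delta$ and $y^\delta$. In particular, $k(\delta)=O(\delta^{-2})$ for $\delta>0$.*

(b) *If $\delta=0$, the iteration ends at a solution of (2.1) or converges to one in norm.*

(c) *If $\delta_l\to0$, $\delta_l>0$, then a subsequence of the stopped iterates $x_{k(\delta_l)}$ converges in norm to a solution of (2.1).*

*If, in addition, $e_0\perp\mathcal N(T)$ and $\mathcal N(T)\subset\mathcal N(F'(x))$ for all $x\in\mathcal B$, then these solutions equal $x^\dagger$, and $x_{k(\delta)}\to x^\dagger$ as $\delta\to0$.*

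*Proof.* (a) By (3.5) it suffices to bound $t_k\|v_k\|^2$ from below. For Fletcher–Reeves, (3.8) gives the bound $1/(2L^2)$. Under Assumption DY, with $L'$ the Lipschitz constant of $F'$,

$$1-\sigma_2\le\langle s_k-s_{k+1},v_k\rangle\le(L^2+L'\|r_0\|)\,t_k\|v_k\|^2 .$$

Here $\|r_0\|\le\frac{\tau}{\tau-1}\|y-F(x_0)\|$ whenever $k(\delta)\ge1$.

(c) For each $l$, form the sequence $z_k$ of the run of length $k(\delta_l)$. Let $R>0$ bound all the initial values $\rho_0$, and let $k_i=k_i(l)$ be the first index with $\rho_k\le2^{-i}R$. For fixed $i$ and large $l$ this index exists and is at most $k(\delta_l)$. By (a), it is bounded in $l$.

For $k\le k_i$, both $x_k$ and $z_k$ have the form $x_0+\sum_{j<k}c_js_j$ with

$$0\le c_j\le\|e_0\|^2/(\kappa\rho_j)\le c\,2^i .$$

For $x_k$, this follows from Lemma 3.1 applied to the run of length $k$. Since $s_j$ depends continuously on $(x_j,y^\delta)$, induction on $k$ shows that these points lie in a compact subset of $\mathcal B$ that does not depend on $l$. Along a diagonal subsequence, therefore,

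$$x_{k_i}\to\bar x_i,\qquad z_{k_i}\to\bar z_i\qquad\text{for every }i .$$

By (3.4), the numbers $D_i=\|\bar z_i-x^\dagger\|^2$ are nonincreasing, and for $i<i'$

$$\limsup_l\sum_{k_i\le k<k_{i'}}u_km_k\rho_k\le(D_i-D_{i'})/\kappa. \tag{4.1}$$

If $j<i$ and $k<k_{j+1}$, then $\rho_{k_i}\le2^{j+1-i}\rho_k$. So (3.6) and (4.1) give

$$\|\bar z_i-\bar x_i\|^2\le c\sum_{j<i}2^{j-i}(D_j-D_{j+1})\longrightarrow0,\qquad i\to\infty. \tag{4.2}$$

For $k<k'\le k(\delta_l)$, the cone condition yields

$$|\langle s_k,x_{k'}-x^\dagger\rangle|\le(1+\eta)\|r_k\|\big(\|F(x_{k'})-F(x_k)\|+\|F(x_k)-y\|\big)\le8\rho_k .$$

Together with the recursion for $z_k$ and (4.1), this shows that

$$|\langle\bar z_{i'}-\bar z_i,\bar x_{i'}-x^\dagger\rangle|\le c(D_i-D_{i'}).$$

Consequently,

$$\begin{aligned}\|\bar z_{i'}-\bar z_i\|^2&=D_i-D_{i'}+2\langle\bar z_{i'}-\bar z_i,\bar z_{i'}-x^\dagger\rangle\\&\le c(D_i-D_{i'})+4\|e_0\|\,\|\bar z_{i'}-\bar x_{i'}\| .\end{aligned}$$

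In view of (4.2), $\bar z_i$ and $\bar x_i$ converge to a common limit $x_*\in\mathcal B$. Since $\|y-F(\bar x_i)\|^2\le2^{-i}R$, the limit solves (2.1). Applying (3.4) to this solution gives

$$\limsup_l\|x_{k(\delta_l)}-x_*\|\le\|\bar z_i-x_*\|\qquad\text{for every }i,$$

and (c) follows.

(b) If the iteration does not end, then $\rho_k\to0$ by (a). Repeat the preceding argument with the runs $x_0,\dots,x_l$. Now $k_i$ and $x_{k_i}$ do not depend on $l$, and each $u_k$ is bounded and nondecreasing in $l$. All limits thus exist without passing to a subsequence, and $x_l\to x_*$.

Finally, (2.3) implies $x_*-x^\dagger\in\mathcal N(T)$. Under the additional hypothesis, $e_0$ and all $s_k$ are orthogonal to $\mathcal N(T)$. Hence so is $x_*-x^\dagger$, which must vanish. $\square$

## 5. ORDER-OPTIMAL ERROR BOUNDS

From now on only the Fletcher–Reeves method is considered, and $\delta>0$. Assume the source condition

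$$x^\dagger-x_0=(T^*T)^\mu w,\qquad\|w\|=\omega, \tag{5.1}$$

and put $\gamma=2\mu/(2\mu+1)$. The analysis centers on

$$M_k=\sum_{j\le k}m_j=\sum_{j\le k}\|s_j\|^{-2}.$$

This is the sum from the stopping rule of [8], formed with gradients in place of residuals. By (3.2), $\|v_k\|^2\le qM_k$.

A preliminary bound does not need (5.1). Take $\varepsilon$ so small that Proposition 3.2 also applies to $\tau'=1+\tau/2$. Continue the iteration until the discrepancy principle with $\tau'$ is met, at a finite index $n'\ge k(\delta)$. For this *extended run*, (3.8) gives $u_k\ge(\rho_k-\rho_{n'})/2\ge c\rho_k$ for $k<k(\delta)$. So (3.4) implies

$$\sum_{n\le k<k(\delta)}m_k\rho_k^2\le c\,\|z_n-x^\dagger\|^2,\qquad n\le k(\delta). \tag{5.2}$$

With $n=0$ one obtains

$$\Lambda_k:=\max\big\{\|e_k\|,\ \rho_k\sqrt{M_k}\big\}\le c\|e_0\|,\qquad k<k(\delta), \tag{5.3}$$

where $c$ depends only on $\tau$.

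**Theorem 5.1.** *Let $0<\mu\le1/2$. Assume FR($\varepsilon$), (2.5) and (5.1), with $\varepsilon$ sufficiently small depending only on $\tau$ and $\mu$. Then*

$$\|x^\dagger-x_{k(\delta)}\|\le c\,\omega^{1/(2\mu+1)}\delta^{2\mu/(2\mu+1)}, \tag{5.4}$$

$$M_k\le c\,\omega^{2-2\gamma}\rho_k^{\gamma-2},\qquad k<k(\delta), \tag{5.5}$$

*where $c$ depends only on $\tau$ and $\mu$.*

*Proof.* Let $\tau_1\ge\tau$ be a large number, to be fixed in Step 3. Until then, all constants are independent of $\tau_1$ and $\varepsilon$. Let $n_1\le k(\delta)$ be the first index with $\rho_k\le\tau_1^2\delta^2$. In the first two steps, $A>0$ and $\rho$ are any numbers such that

$$\Lambda_k^2\le A\rho_k^\gamma\quad(k<n_1),\qquad\rho\ge\tau_1^2\delta^2, \tag{5.6}$$

and $\Lambda^2:=A\rho^\gamma$.

*Step 1: two sums.* Summing over all $k<n_1$ with $\rho_k\ge\rho$, one has

$$\sum m_k\rho_k\le c\,\frac{\Lambda^2}{\rho},\qquad\sum m_k\rho_k^{3/2}\|e_k\|\le c\,\|e_0\|\frac{\Lambda^2}{\sqrt\rho}. \tag{5.7}$$

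To see this, group the indices according to $R_i\le\rho_k<2R_i$, where $R_i=2^i\rho$ and $i\ge0$. In the $i$th group,

$$\Lambda_k^2\le cQ_i,\qquad Q_i:=\min\{AR_i^\gamma,\|e_0\|^2\},$$

so the $m_k$ of this group add up to at most $cQ_i/R_i^2$. The first sum is thus bounded by $cA\sum_iR_i^{\gamma-1}\le c\Lambda^2/\rho$. Since $\gamma\le1/2$, the second is bounded by

$$c\sum_iR_i^{-1/2}Q_i^{3/2}\le c\rho^{\gamma-1/2}\sum_iR_i^{-\gamma}Q_i^{3/2}=c\rho^{\gamma-1/2}A\|e_0\|\sum_i\min\{a_i^{1/2},a_i^{-1}\},$$

where $a_i=AR_i^\gamma/\|e_0\|^2$. The $a_i$ form a geometric sequence with ratio $2^\gamma$. The last sum is therefore bounded in terms of $\gamma$ alone.

*Step 2: an upper bound for the error.* Let $n\le n_1$ satisfy $\rho_n\le\rho$, and $\rho\le\rho_k$ for all $k<n$. The claim is that

$$\|e_n\|\le\Lambda/8+c(\varepsilon+1/\tau_1)\Lambda+c\,\omega(\rho/\Lambda^2)^\mu. \tag{5.8}$$

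Let $E$ be the spectral projector of $T^*T$ for $[0,\lambda]$, where $\lambda=2^{10}\rho/\Lambda^2$. By (2.7), $\|Te_k\|\le2(\|r_k\|+\delta)$. Hence

$$\|(I-E)e_n\|\le4\sqrt{\rho/\lambda}=\Lambda/8 .$$

Condition (2.5) gives $\|r_k-Te_k\|\le\delta+\frac K2\|e_k\|\|Te_k\|$. For $k<n$ and every $v\in\mathcal X$ it follows that

$$\begin{aligned}|\langle s_k-T^*Te_k,v\rangle|&=|\langle r_k,(F'(x_k)-T)v\rangle+\langle r_k-Te_k,Tv\rangle|\\&\le\big(3K\|e_k\|\sqrt{\rho_k}+\delta\big)\|Tv\| .\end{aligned}$$

Taking $v$ in the range of $E$ yields

$$\|Es_k\|\le\lambda\|Ee_k\|+\sqrt\lambda\,\big(3K\|e_k\|\sqrt{\rho_k}+\delta\big).$$

Lemma 3.1, applied to the run of length $k$, shows that $e_k=e_0-\sum_{j<k}c_js_j$ with $0\le c_j\le2m_j\rho_j$. Using (5.1) and (5.7), one finds for all $k\le n$ that

$$\|Ee_k\|\le\omega\lambda^\mu+c\big(K\|e_0\|+\delta/\sqrt\rho\,\big)\Lambda+2\lambda\sum_{j<k}m_j\rho_j\|Ee_j\| .$$

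By (5.7), $\lambda\sum_{j<n}m_j\rho_j\le c$. The discrete Gronwall inequality now gives (5.8).

*Step 3: the smallest admissible $A$.* Suppose that $n_1\ge1$. Let $A=\max_{k<n_1}\Lambda_k^2\rho_k^{-\gamma}$, let the maximum be attained at $n$, and take $\rho=\rho_n$. Then $\Lambda=\Lambda_n$. It will be shown that

$$\|e_n\|\ge\Lambda/4 \tag{5.9}$$

if $\varepsilon+1/\tau_1$ is small. Only the case $\Lambda=\rho\sqrt{M_n}$ needs proof. The recursions (3.1) give

$$\langle v_n,e_n\rangle=\sum_{k\le n}m_k\langle s_k,e_k\rangle-\sum_{k<n}t_k\|v_k\|^2 .$$

By (2.9), $\langle s_k,e_k\rangle\ge(1-4\varepsilon^2-2/\tau_1)\rho_k$. The second sum is at most

$$q\sum_{k<n}t_kM_k\le pq\sum_{k\le n}m_k(\rho_k-\rho_n).$$

Since $pq\le1+c\varepsilon$, (5.7) implies

$$\langle v_n,e_n\rangle\ge\rho M_n-c(\varepsilon+1/\tau_1)\sum_{k\le n}m_k\rho_k\ge\big(1-c(\varepsilon+1/\tau_1)\big)\rho M_n .$$

Together with $\|v_n\|\le2\sqrt{M_n}$, this proves (5.9).

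Now fix $\tau_1$ so large, and restrict $\varepsilon$ to be so small, that (5.9) holds and the middle term of (5.8) is at most $\Lambda/16$. Comparing the two inequalities gives $\Lambda\le c\,\omega(\rho/\Lambda^2)^\mu$. Equivalently, $A\le c_1\omega^{2-2\gamma}$ with $c_1=c_1(\tau,\mu)$.

*Step 4: the final iterations.* Whether or not $n_1=0$, condition (5.6) holds with $A=c_1\omega^{2-2\gamma}$ and $\rho=\tau_1^2\delta^2$. Then $\Lambda$ is a constant multiple of $\omega^{1-\gamma}\delta^\gamma$, and (5.8) yields $\|e_{n_1}\|\le c\Lambda$. Also $M_{n_1-1}\le\Lambda^2/\rho^2$, where $M_{-1}=0$. Both for the run of length $k(\delta)$ and for the extended run it follows that

$$\|z_{n_1}-x^\dagger\|\le\|e_{n_1}\|+p\rho\sqrt{qM_{n_1-1}}\le c\Lambda .$$

For the former run, (3.4) gives (5.4). For the latter, (5.2) gives $\rho_k^2M_k\le c\Lambda^2$ for $n_1\le k<k(\delta)$. This implies (5.5) for these $k$, because $\rho_k>\tau^2\delta^2$. For $k<n_1$, (5.5) was proved in Step 3. $\square$

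## 6. THE NUMBER OF ITERATIONS

In linear CG, successive gradients are orthogonal. This fails for nonlinear $F$, but a bound on the normalized defect $\langle s_k,s_{k+1}\rangle/t_k$ is enough for fast convergence. The symmetry of the Hessian makes this defect nearly constant from one step to the next. A similar recursion governs local orthogonality in Paige's rounding error analysis of the Lanczos process [19].

**Theorem 6.1.** *Assume FR($\varepsilon$) and (2.5), with $\varepsilon$ sufficiently small. The bound on $\varepsilon$ and the constants below depend only on $\tau$ and, where it occurs, on $\mu$.*

(a) *Let the step sizes be exact, and let (2.6) hold. If (5.1) holds with $0<\mu\le1/2$, then*

$$k(\delta)\le c\,\exp\big(cK\omega\|T\|^{2\mu}\big)\,\|T\|\,(\omega/\delta)^{1/(2\mu+1)} .$$

*Without a source condition,*

$$k(\delta)\le cN\exp\big(c\sqrt{\log(2+N)}\,\big),\qquad N=\|T\|\|e_0\|/\delta .$$

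(b) *Let the step sizes be the linearized ones. If (5.1) holds with $1/4<\mu\le1/2$ and $K\omega\|T\|^{2\mu}\le\varepsilon^2$, then*

$$k(\delta)\le c\,\|T\|\,(\omega/\delta)^{1/(2\mu+1)} .$$

*Proof.* Assume $k(\delta)\ge1$. All step indices below are less than $k(\delta)$. If there is no source condition, put $\mu=\gamma=0$ and $\omega=\|e_0\|$; then (5.5) still holds, by (5.3). Since $\delta<\|r_0\|/2$, (2.7) gives

$$\sqrt{\rho_0}\le4\|Te_0\|\le4\omega\|T\|^{2\mu+1}. \tag{6.1}$$

Let $G_i$ be the set of indices with $R_i<\rho_k\le2R_i$, where now $R_i=2^i\tau^2\delta^2$ and $i\ge0$. Only levels $R_i<\rho_0$ occur. By (3.2) and (5.5),

$$\sum_{G_i}t_k\le cR_i,\qquad\sum_{G_i}m_k+\max_{G_i}\|v_k\|^2\le c\,\omega^{2-2\gamma}R_i^{\gamma-2}, \tag{6.2}$$

and therefore

$$\sum_{G_i}\sqrt{m_kt_k}\le c\,\omega^{1-\gamma}R_i^{(\gamma-1)/2}. \tag{6.3}$$

Put $\ell_k=K\|x_{k+1}-x_k\|=\xi_k\sqrt{t_k/\rho_k}$. From (3.2), (3.5), (3.8) and (2.7),

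$$\ell_k\le2\xi_k,\qquad\sum_k\xi_k^2\le c\varepsilon^4,\qquad\|Tv_k\|\le c/\sqrt{t_k}. \tag{6.4}$$

Let $x$ be either of the points $x_j$, $x_{j+1}$. By (2.5), replacing both derivatives in $\langle s_j-s_{j+1},v\rangle$ by $F'(x)$ causes an error of at most $\sqrt{\rho_j}\,\ell_j\|Tv\|=\xi_j\sqrt{t_j}\,\|Tv\|$. Further, $r_j-r_{j+1}=t_jF'(x)v_j+O(\ell_j\sqrt{t_j})$. Hence

$$\langle s_j-s_{j+1},v\rangle=t_j\langle F'(x)v_j,F'(x)v\rangle+O\big(\xi_j\sqrt{t_j}\,\|Tv\|\big). \tag{6.5}$$

In particular, $\|s_k-s_{k+1}\|^2\le c_0\|T\|^2t_k$ for some constant $c_0$. This can be rewritten as

$$W_k:=c_0\|T\|^2+\frac{2\langle s_k,s_{k+1}\rangle}{t_k}\ \ge\ \frac{\|s_k\|^2+\|s_{k+1}\|^2}{t_k}. \tag{6.6}$$

Thus $m_kt_kW_k\ge1$, and summation of (6.3) gives

$$k(\delta)\le c\,(\omega/\delta)^{1/(2\mu+1)}\max_k\sqrt{W_k}. \tag{6.7}$$

It remains to bound $W_k$. Since $\langle s_0,s_1\rangle=\theta_1\|s_0\|^2$, one has $W_0\le c_0\|T\|^2+4\varepsilon W_0$, and so $W_0\le2c_0\|T\|^2$. For $k\ge1$, the relation $s_k=\|s_k\|^2(v_k-v_{k-1})$ and (3.7) give

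$$\begin{aligned}\langle s_k,s_{k+1}\rangle&=\|s_k\|^2\big(\theta_{k+1}-\theta_k+\langle s_k-s_{k+1},v_{k-1}\rangle\big),\\ \langle s_k,s_{k-1}\rangle&=\|s_k\|^2\big(\theta_k-\theta_{k-1}+\langle s_{k-1}-s_k,v_k\rangle\big).\end{aligned}$$

Consequently,

$$W_k-W_{k-1}=2\|s_k\|^2\Big(\Delta_k+\frac{\theta_{k+1}-\theta_k}{t_k}-\frac{\theta_k-\theta_{k-1}}{t_{k-1}}\Big), \tag{6.8}$$

where

$$\Delta_k=\frac{\langle s_k-s_{k+1},v_{k-1}\rangle}{t_k}-\frac{\langle s_{k-1}-s_k,v_k\rangle}{t_{k-1}} .$$

By (6.6), each of the quotients $\|s_k\|^2/t_k$, $\|s_k\|^2/t_{k-1}$ and $\|s_k\|^2/\sqrt{t_kt_{k-1}}$ is at most $W_k+W_{k-1}$.

(a) Here all $\theta_k$ vanish. The two terms of $\Delta_k$ are the mean values, over the segments $[x_k,x_{k+1}]$ and $[x_{k-1},x_k]$, of the same function

$$H(x)=\langle F'(x)v_k,F'(x)v_{k-1}\rangle-\langle y^\delta-F(x),F''(x)[v_k,v_{k-1}]\rangle .$$

Let $\{j,j'\}=\{k-1,k\}$ and $x\in[x_j,x_{j+1}]$. Condition (2.5) implies $\|F''(x)[h,v]\|\le K\|h\|\|Tv\|$, and (2.7) implies $\|F(x)-F(x_k)\|\le c\sqrt{t_j}$. Using also (2.6), (6.4) and the symmetry of $F''$, one obtains

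$$\begin{aligned}|H(x)-H(x_k)|&\le c\Big(\ell_j\|Tv_j\|+\sqrt{t_j}\,K\|v_j\|+\sqrt{\rho_j}\,\ell_jK\|v_j\|\Big)\|Tv_{j'}\|\\&\le c\,\frac{\ell_j(1+\xi_j)}{\sqrt{t_kt_{k-1}}} .\end{aligned}$$

So (6.8) yields

$$W_k-W_{k-1}\le c(\ell_k+\ell_{k-1})(W_k+W_{k-1}).$$

As $\ell_k\le c\varepsilon^2$, it follows for small $\varepsilon$ that

$$W_k\le2c_0\|T\|^2\exp\Big(c\sum_j\ell_j\Big).$$

If $\mu>0$, then (6.2) and (6.1) give

$$\sum_j\ell_j=K\sum_jt_j\|v_j\|\le cK\omega^{1-\gamma}\sum_{R_i<\rho_0}R_i^{\gamma/2}\le cK\omega\|T\|^{2\mu}.$$

If $\mu=0$, there are at most $c\log(2+N)$ nonempty groups, so that

$$\sum_j\ell_j\le\Big(\sum_j\xi_j^2\Big)^{1/2}\Big(\sum_jt_j/\rho_j\Big)^{1/2}\le c\sqrt{\log(2+N)} .$$

In both cases the assertion follows from (6.7).

(b) Apply (6.5) with $x=x_k$ to both terms of $\Delta_k$. The leading parts cancel, leaving

$$|\Delta_k|\le c(\xi_k+\xi_{k-1})/\sqrt{t_kt_{k-1}} .$$

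By Proposition 3.2, $|\theta_{k+1}|\le c\xi_k$. With $\xi_{-1}=0$, (6.8) therefore gives

$$W_k-W_{k-1}\le c(\xi_k+\xi_{k-1}+\xi_{k-2})(W_k+W_{k-1}),$$

and, for small $\varepsilon$,

$$W_n\le2c_0\|T\|^2\exp\Big(c\sum_{k\le n}\xi_k\Big). \tag{6.9}$$

Suppose that $W_k\le4c_0\|T\|^2$ for all $k<n$. By (6.3) and (6.6), the group $G_i$ contains at most $c\|T\|\omega^{1-\gamma}R_i^{(\gamma-1)/2}$ indices below $n$. By (6.2),

$$\sum_{G_i}\xi_k^2\le cK^2\omega^{2-2\gamma}R_i^\gamma .$$

The condition $\mu>1/4$ means that $\gamma>1/3$. Hence the Cauchy–Schwarz inequality in each group and (6.1) give

$$\sum_{k<n}\xi_k\le cK\|T\|^{1/2}\omega^{3(1-\gamma)/2}\sum_{R_i<\rho_0}R_i^{(3\gamma-1)/4}\le cK\omega\|T\|^{2\mu}\le c\varepsilon^2 .$$

Since also $\xi_n\le c\varepsilon^2$, (6.9) shows that $W_n\le4c_0\|T\|^2$ for small $\varepsilon$. By induction this bound holds for all $n<k(\delta)$, and (6.7) completes the proof. $\square$

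*Remark.* The exponents of $\delta$ in Theorems 5.1 and 6.1 cannot be improved, because linear problems are included with $K=0$. For the error bound this is classical. For the number of steps, take the example of [8, Sects. 4 and 5] with any $\nu>\mu$ and $y^\delta=y$. Its solution satisfies (5.1), while the CG residual norms decay like $k^{-2\nu-1}$. No assertion is made here about rates beyond $\mu=1/2$, about Fletcher–Reeves with $1<\tau\le2$, or about the unclipped Polak–Ribière method.

## REFERENCES

1. M. Al-Baali, *Descent property and global convergence of the Fletcher–Reeves method with inexact line search*, IMA J. Numer. Anal. **5** (1985), 121–124.
2. O. M. Alifanov, E. A. Artyukhin, and S. V. Rumyantsev, *Extreme methods for solving ill-posed problems with applications to inverse heat transfer problems*, Begell House, New York, 1995.
3. Y. H. Dai and Y. Yuan, *A nonlinear conjugate gradient method with a strong global convergence property*, SIAM J. Optim. **10** (1999), 177–182.
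4. ———, *An efficient hybrid conjugate gradient method for unconstrained optimization*, Ann. Oper. Res. **103** (2001), 33–47.
5. H. Egger, *Fast fully iterative Newton-type methods for inverse problems*, J. Inverse Ill-Posed Probl. **15** (2007), 257–275.
6. R. Fletcher and C. M. Reeves, *Function minimization by conjugate gradients*, Comput. J. **7** (1964), 149–154.
7. E. Ghadimi, H. R. Feyzmahdavian, and M. Johansson, *Global convergence of the heavy-ball method for convex optimization*, Proc. European Control Conference, 2015, pp. 310–315.
8. M. Hanke, *The minimal error conjugate gradient method is a regularization method*, Proc. Amer. Math. Soc. **123** (1995), 3487–3497.
9. ———, *Regularizing properties of a truncated Newton-CG algorithm for nonlinear inverse problems*, Numer. Funct. Anal. Optim. **18** (1997), 971–993.
10. M. Hanke, A. Neubauer, and O. Scherzer, *A convergence analysis of the Landweber iteration for nonlinear ill-posed problems*, Numer. Math. **72** (1995), 21–37.
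11. S. Hubmer and R. Ramlau, *Convergence analysis of a two-point gradient method for nonlinear ill-posed problems*, Inverse Problems **33** (2017), 095004.
12. ———, *Nesterov's accelerated gradient method for nonlinear ill-posed problems with a locally convex residual functional*, Inverse Problems **34** (2018), 095003.
13. L. Hucker and M. Reiß, *Early stopping for conjugate gradients in statistical inverse problems*, arXiv:2406.15001.
14. Q. Jin, *On convergence rates of stochastic mirror descent method under the discrepancy principle*, arXiv:2611.38552.
15. Q. Jin and Q. Huang, *An adaptive heavy ball method for ill-posed inverse problems*, SIAM J. Imaging Sci. **17** (2024), 2212–2241.
16. B. Kaltenbacher, A. Neubauer, and O. Scherzer, *Iterative regularization methods for nonlinear ill-posed problems*, de Gruyter, Berlin, 2008.
17. J. T. King, *A minimal error conjugate gradient method for ill-posed problems*, J. Optim. Theory Appl. **60** (1989), 297–304.
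18. A. S. Nemirovskii, *The regularization properties of the adjoint gradient method in ill-posed problems*, USSR Comput. Math. and Math. Phys. **26** (1986), no. 2, 7–16.
19. C. C. Paige, *Error analysis of the Lanczos algorithm for tridiagonalizing a symmetric matrix*, J. Inst. Math. Appl. **18** (1976), 341–349.
20. M. J. D. Powell, *Restart procedures for the conjugate gradient method*, Math. Programming **12** (1977), 241–254.
21. O. Scherzer, *A convergence analysis of a method of steepest descent and a two-step algorithm for nonlinear ill-posed problems*, Numer. Funct. Anal. Optim. **17** (1996), 197–214.
22. G. Zoutendijk, *Nonlinear programming, computational methods*, Integer and Nonlinear Programming (J. Abadie, ed.), North-Holland, Amsterdam, 1970, pp. 37–86.
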